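# Sharp Time-Uniform Convergence Rates for Stochastic Gradient Langevin Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely Stochastic Gradient Langevin Boosting (SGLB) with a constant learning rate $\epsilon$ follows its limiting diffusion. For non-convex losses, the 1-Wasserstein error at every iteration $\tau\ge1/\epsilon$ is at most a constant times $\big(\sum_j\min\{\lambda_j,\epsilon^2/\lambda_j\}\big)^{1/2}+\kappa\sqrt\epsilon$. Here $\lambda_j$ are the eigenvalues of the average tree projector, and $\kappa$ measures the asymmetry of tree selection and vanishes for the usual greedy trees. The constant does not depend on the number of iterations, the sample size, or the dimension. Examples with decision stumps show that both terms are necessary. In particular, SGLB with greedy trees has error $O(\epsilon)$ uniformly in time, while the best previous rate was $O(\epsilon^{1/4})$ on a bounded time interval.

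## 1 Introduction

Gradient boosting builds a predictor as a sum of many small models, usually decision trees (Friedman, 2001). When the loss is not convex, it may stop far from the global optimum. To overcome this, Ustimenko and Prokhorenkova (2021) proposed SGLB, which shrinks the ensemble and perturbs the gradients with Gaussian noise. Their main theorem says that the predictions converge weakly to a Langevin diffusion as $\epsilon\to0$.

That theorem has no rate, and it holds on a fixed time interval. Global optimization, however, requires the time $\epsilon\tau$ to grow. Standard results on Langevin algorithms do not fill this gap. A step of SGLB moves only within a random low-dimensional subspace, and this subspace depends on the current gradient.

We prove a quantitative form of the theorem under its original assumptions. Our bound is uniform in time and depends on the dimension only through the spectrum of the average tree. Lower bounds show that its dependence on the learning rate and on the spectrum cannot be improved in general. As a consequence, for fixed temperature and shrinkage, a number of trees linear in the dimension suffices to reach the training loss of the limiting Gibbs distribution to any fixed accuracy.

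Section 2 reviews earlier work, and Section 3 recalls the algorithm. The results are in Section 4: the upper bound is Theorem 1, the lower bounds are Theorem 2, and the consequences for optimization are Theorem 3 and Corollary 1. Section 5 contains the proofs, and Section 6 lists open questions.

## 2 Related Work

**Convergence of SGLB.** The closest result is due to Ustimenko and Beznosikov (2024). They report the rate $O(\epsilon^{1/4})$ for SGLB in the 2-Wasserstein distance. Their constant grows exponentially with time and depends on the smallest eigenvalue of the diffusion matrix. Ustimenko et al. (2023) obtain a dimension-free rate for a different boosting algorithm with the squared loss.

**Langevin algorithms.** Raginsky et al. (2017) gave finite-time guarantees for non-convex stochastic gradient Langevin dynamics. Li and Wang (2025) prove a time-uniform first-order error bound for it. Pedrotti and Whalley (2026) and Paulin and Whalley (2026) give recent Wasserstein bias bounds, and Muzellec et al. (2020) obtain dimension-free rates in a Hilbert space. In these works, every step injects Gaussian noise in all directions. Updates along random coordinates or subspaces are studied by Ding et al. (2021) and Maunu and Yao (2024), for strongly convex potentials and subspaces drawn independently of the iterate.

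**Techniques.** General Wasserstein central limit theorems give the rate $n^{-1/2}$ in fixed dimension (Bonis, 2023; Fang et al., 2026). Conditionally Gaussian vectors of fixed dimension are known to admit faster rates (Favaro et al., 2023; Trevisan, 2023). Our Lemma 2 is a dimension-free result of the latter kind. It combines Stein kernels (Ledoux et al., 2015) with a leave-one-out resolvent argument in the spirit of Mourtada and Rosasco (2022).

We compare the chain and the diffusion through perturbation expansions, as do Konakov and Mammen (2000). Removing the drift on a short final time interval is an idea of Fournier and Printems (2010) and Debussche and Romito (2014). Lemma 3 uses reflection coupling with a concave distance (Lindvall and Rogers, 1986; Eberle, 2016); see Zimmer (2017) for related dimension-free results. The Gaussian variational bound in Theorem 3 follows Kakade and Ng (2004).

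## 3 Background

### 3.1 General Setup

We use the setting of Ustimenko and Prokhorenkova (2021). For a sample $(x_i,y_i)_{i=1}^N$ and predictions $F\in\mathbb R^N$, let
$$\mathcal L_N(F)=\frac1N\sum_{i=1}^N L(F_i,y_i),\qquad g(F)=\big(\partial_zL(F_i,y_i)\big)_{i=1}^N .$$
We write $|\cdot|$ for the Euclidean norm and $\|F\|_N=|F|/\sqrt N$. The $p$-Wasserstein distance between the laws of two random vectors, with respect to $\|\cdot\|_N$, is denoted by $\mathcal W_p$.

Weak learners are indexed by a finite set $S$. Fitting learner $s$ to a vector by least squares applies a non-zero orthogonal projector $P_s$. For a tree, $P_s$ averages within leaves. Let $m$ bound the ranks of the $P_s$, so that for trees $m$ is the maximal number of leaves. The ranges of the $P_s$ span the space $V_{\mathcal B}$ of ensemble predictions, and $d=\dim V_{\mathcal B}$. Given a vector $g$, a learner is selected with probability $p(s|g)$.

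We keep the assumptions of the original theorem and name their constants.

- **Loss.** We have $|\partial_zL|\le G$, and $\partial_zL$ is $M$-Lipschitz in $z$.
- **Gradient estimates.** Given the past, $\widehat g_\tau$ has mean $g(\widehat F_\tau)$, and $\|\widehat g_\tau\|_N\le G$ almost surely.
- **Selection.** We have $p(s|\lambda g)=p(s|g)$ for $\lambda>0$, and each $p(s|\cdot)$ is positive on a set of positive Lebesgue measure.

### 3.2 SGLB Algorithm

Fix a learning rate $\epsilon$, an inverse temperature $\beta$ and a shrinkage rate $\gamma$, all positive. Starting from $\widehat F_0=0$, SGLB draws fresh independent standard Gaussian vectors $\zeta_\tau,\zeta'_\tau\in\mathbb R^N$ and sets
$$s_\tau\sim p\Big(\cdot\,\Big|\,\widehat g_\tau+\sqrt{\tfrac{2N}{\epsilon\beta}}\zeta'_\tau\Big),\qquad \widehat F_{\tau+1}=(1-\gamma\epsilon)\widehat F_\tau-\epsilon P_{s_\tau}\Big(\widehat g_\tau+\sqrt{\tfrac{2N}{\epsilon\beta}}\zeta_\tau\Big).$$

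Let $s\sim p(\cdot|\zeta')$ be a learner selected on pure Gaussian noise, and put $K=\mathbb EP_s$ and $P_\infty=NK$. The limiting diffusion starts from $F(0)=0$ and solves
$$\mathrm dF=-\gamma F\,\mathrm dt-P_\infty\nabla\mathcal L_N(F)\,\mathrm dt+\sqrt{2\beta^{-1}P_\infty}\,\mathrm dW .$$
The range of $K$ is $V_{\mathcal B}$, and inverses are taken on this space. The non-zero eigenvalues $\lambda_1,\dots,\lambda_d$ of $K$ lie in $(0,1]$, and their sum lies in $[1,m]$.

## 4 Convergence Rate of SGLB

Our bound involves two quantities. The first depends on the spectrum:
$$\omega(u)=\Big(\sum_{j=1}^d\min\{\lambda_j,\,u^2/\lambda_j\}\Big)^{1/2}.$$
This function is non-decreasing. Comparing the summands shows that, for $u\le1\le c$,
$$u\le\omega(u)\le\min\big\{\sqrt{du},\ u\sqrt{\operatorname{tr}K^{-1}}\big\},\qquad \omega(cu)\le c\,\omega(u).\tag{1}$$

The second is the asymmetry of the selection rule. For $s\sim p(\cdot|\zeta')$, let
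$$\kappa=\sup_{|e|=1}\big\|\mathbb E[\langle e,\zeta'\rangle\mid s]\big\|_{L^2}\in[0,1].$$
If $p(s|-g)=p(s|g)$, then $\kappa=0$. This covers trees grown greedily by reduction of the squared error, with or without feature subsampling, because split scores are even in $g$.

**Theorem 1.** *There are $\epsilon_0\in(0,1/4]$ and $C$, depending only on $G,M,m,\beta,\gamma$, such that for all $\epsilon\le\epsilon_0$ and all $\tau\ge1$,*
$$\mathcal W_1\big(\widehat F_\tau,F(\epsilon\tau)\big)\le C\Big(\omega(\epsilon)+\kappa\sqrt\epsilon+\mathbf 1_{\{\epsilon\tau<1\}}\sqrt{\epsilon\tau}\,\omega(1/\tau)\Big),\tag{2}$$
$$\mathcal W_2^2\big(\widehat F_\tau,F(\epsilon\tau)\big)\le C\big(\omega(\epsilon)+\kappa\sqrt\epsilon\big)\log^{3/2}(1/\epsilon).\tag{3}$$
*Both $1/\epsilon_0$ and $Ce^{-8\beta G^2/\gamma}$ are bounded by polynomials in $G,M,m,\beta^{\pm1},\gamma^{\pm1}$.*

By (1), the right-hand side of (2) is always at most $3C\sqrt{d\epsilon}$. If $\kappa=0$ and $\epsilon\tau\ge1$, it is at most $C\epsilon\sqrt{\operatorname{tr}K^{-1}}$.

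Bound (3) allows a direct comparison with Ustimenko and Beznosikov (2024). For $\kappa=0$, it raises their $\mathcal W_2$ exponent from $1/4$ to $1/2$, up to a logarithm, and removes the dependence on time. For $\kappa>0$, it only removes the dependence on time, at the price of a logarithm.

Next we show that both main terms of (2) are necessary. Let the sample contain each feature vector in $\{\pm1\}^n$ twice, once with each label $y=\pm1$. The weak learners are the $n$ decision stumps. The loss is the smoothed 0-1 loss $L(z,y)=1-y\tanh z$, gradients are exact, $\beta=2$ and $\gamma=1$. Thus $G=M=1$ and $m=2$ for every $n$.

**Theorem 2.** *In this setting, the following holds with an absolute constant $c>0$.*

*(a) Let $p(s|g)=p_s$ for any probabilities $p_1,\dots,p_n\in(0,1/2]$. Then $\kappa=0$, the non-zero eigenvalues of $K$ are $1,p_1,\dots,p_n$, and for all $\epsilon\le1/2$ and $\tau\ge1/\epsilon$,*
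$$\mathcal W_1\big(\widehat F_\tau,F(\epsilon\tau)\big)\ge c\,\omega(\epsilon).$$

*(b) For $n=2$, there is a selection rule satisfying our assumptions such that for all small enough $\epsilon$ and all $\tau\ge1/\epsilon$,*
$$\mathcal W_1\big(\widehat F_\tau,F(\epsilon\tau)\big)\ge c\sqrt\epsilon .$$

Since Theorem 1 is uniform in time, it gives a finite-time guarantee of global convergence.

**Theorem 3.** *Let $\mu=\gamma/(2+2e^{4\beta G^2/\gamma})$. For $\epsilon\le\epsilon_0$ and $\tau\ge1/\epsilon$,*
$$\mathbb E\mathcal L_N(\widehat F_\tau)\le\min_{F\in V_{\mathcal B}}\Big\{\mathcal L_N(F)+\frac\gamma2\langle F,P_\infty^{-1}F\rangle\Big\}+\frac1{2\beta}\sum_{j=1}^d\log\Big(1+\frac{M\lambda_j}\gamma\Big)+C\big(\omega(\epsilon)+\kappa\sqrt\epsilon+e^{-\mu\epsilon\tau}\big),$$
*where $C$ has the same dependence on the parameters as in Theorem 1.*

The second term is at most $Mm/(2\beta\gamma)$ in any dimension. It replaces the term $\frac d\beta\log\frac\beta d$ in the asymptotic bound of Ustimenko and Prokhorenkova (2021).

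**Corollary 1.** *Fix $G,M,m,\beta,\gamma$ and let $\eta\le1/2$. With a suitable constant learning rate, the last term in Theorem 3 is at most $\eta$ after the following number of trees:*

- *$O(d\,\eta^{-2}\log\frac1\eta)$ in all cases;*
- *$O(\sqrt{\operatorname{tr}K^{-1}}\,\eta^{-1}\log\frac1\eta)$ if $\kappa=0$;*
- *$O(\eta^{-2\alpha/(\alpha-1)}\log\frac1\eta)$, independently of $N$ and $d$, if $\lambda_j\le c_0j^{-\alpha}$ for fixed $c_0$ and $\alpha>1$.*

The first two cases follow from (1). For the third, use $\omega(\epsilon)^2\le\sum_j\min\{\lambda_j,\epsilon\}=O(\epsilon^{1-1/\alpha})$.

## 5 Proofs

### 5.1 Preliminaries

Multiply predictions and gradients by $\sqrt{\beta/(2N)}$, and denote the rescaled $\widehat F_k,F(t),\widehat g_k,g$ by $\widehat X_k,X(t),\widehat b_k,b$. Then $b$ is $M$-Lipschitz, and $|b|,|\widehat b_k|\le B:=G\sqrt{\beta/2}$. Put $a=1-\gamma\epsilon$ and $h_k=\sqrt\epsilon\,\widehat b_k$. Using homogeneity and changing the sign of $\zeta_k$, we get
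$$\widehat X_{k+1}=a\widehat X_k+\sqrt\epsilon\,P_{s_k}(\zeta_k-h_k),\qquad s_k\sim p(\cdot|\zeta_k'+h_k),$$
$$\mathrm dX=-\gamma X\,\mathrm dt-Kb(X)\,\mathrm dt+K^{1/2}\mathrm dW.\tag{4}$$
So the loss enters the chain only by shifting the Gaussian pair $(\zeta_k,\zeta'_k)$.

Let $\mathcal W$ be the 1-Wasserstein distance for the Euclidean norm. Then $\mathcal W_1(\widehat F_k,F(t))=\sqrt{2/\beta}\,\mathcal W(\widehat X_k,X(t))$. A *test function* is a smooth 1-Lipschitz function whose derivatives are all bounded. By duality and mollification, test functions determine $\mathcal W$. In the proofs, $C$ and $O(\cdot)$ hide factors that are at most polynomial in $B,M,m,\gamma^{\pm1}$. We take
$$\epsilon_0=t_0:=\min\Big\{\frac14,\ \frac1{4m\gamma},\ \frac1{40(M+2B)^2}\Big\}.$$

The *free increment* is $Z=P_s\zeta$ with $s\sim p(\cdot|\zeta')$. Since $\zeta$ is independent of $(s,\zeta')$,
$$\mathbb E\zeta Z^\top=\mathbb EZZ^\top=K,\qquad\mathbb E\zeta'Z^\top=0,\qquad|\mathbb E[\zeta'f(s,\zeta)]|\le\kappa\|f(s,\zeta)\|_{L^2}.\tag{5}$$
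Given $s$, the vector $Z$ is Gaussian. Cauchy–Schwarz and the equivalence of Gaussian moments therefore give, for any matrix $A$,
$$\big\||Z|^p|AZ|\big\|_{L^2}\le C\|AK^{1/2}\|_{\rm HS},\qquad p=1,2,\tag{6}$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

When the processes start at zero, we have for $p\ge2$
$$\|\widehat X_\tau\|_{L^p}+\|X(\epsilon\tau)\|_{L^p}\le Cp^{3/2}\min\{\epsilon\tau,1\}^{1/2}.\tag{7}$$
Indeed, $\widehat X_\tau$ is a vector of norm at most $B\min\{\epsilon\tau,1/\gamma\}$ plus the sum of the martingale differences $d_k=\sqrt\epsilon\,a^{\tau-1-k}P_{s_k}\zeta_k$. Use $\|P_{s_k}\zeta_k\|_{L^p}\le\sqrt{mp}$ and the Hilbert-space inequality $\|\sum d_k\|_{L^p}\le(p-1)(\sum\|d_k\|_{L^p}^2)^{1/2}$ (Burkholder, 1988). The diffusion decomposes in the same way, with a Gaussian stochastic integral.

For $v>0$, define $T_v\varphi(y)=\mathbb E\varphi(y+\sqrt vK^{1/2}\xi)$, where $\xi$ is standard Gaussian.

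**Lemma 1.** *For a test function $\varphi$, $z\in V_{\mathcal B}$ and $0<v\le v'$,*
$$\|K^{1/2}\nabla^2T_v\varphi\|_{\rm HS}\le\frac1{\sqrt v},\qquad|\nabla^3T_v\varphi[z,z,z]|\le\frac{\sqrt2}v|z|^2|K^{-1}z|,\qquad|K^{1/2}\nabla(T_{v'}-T_v)\varphi|\le\sqrt m\,\frac{v'-v}v.$$

*Proof.* Gaussian integration by parts gives $K^{1/2}\nabla^2T_v\varphi=v^{-1/2}\mathbb E[\xi\nabla\varphi^\top]$. The first bound then follows from Bessel's inequality.

With $u=K^{-1/2}z$, the third derivative equals $v^{-1}\mathbb E[(\langle\xi,u\rangle^2-|u|^2)\langle\nabla\varphi,z\rangle]$, and $|u|^2\le|z||K^{-1}z|$.

For the last bound, the map $K^{1/2}\nabla T_{v/2}\varphi$ is $\sqrt{2/v}$-Lipschitz. The centered Gaussians with covariances $\frac v2K$ and $(v'-\frac v2)K$ are at distance at most $\sqrt m(v'-v)/\sqrt{2v}$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Let $Z_k$ be independent copies of $Z$, let $w_1,\dots,w_n\in(0,1]$, and put $w=\sum_kw_k$. Then*
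$$\mathcal W\Big(\sum_k\sqrt{w_k}Z_k,\ \mathcal N(0,wK)\Big)\le11\sqrt{mw}\;\omega(1/w).$$

**Lemma 3.** *Let $\mathcal P_t$ be the semigroup of (4), and put $\Lambda=1+e^{8B^2/\gamma}$, so that $\mu=\gamma/(2\Lambda)$. For a 1-Lipschitz $\varphi$, the Lipschitz constant of $\mathcal P_t\varphi$ is at most $(1+2\Lambda M/\gamma)e^{-\mu t}$.*

### 5.2 Proof of Theorem 1

We first compare the two processes on a window of length $t_0$, and then join the windows using Lemma 3.

Fix $t\in(0,t_0]$ and a test function $\varphi$. Write $\omega=\omega(\epsilon)$ and
$$n=\lfloor t/\epsilon\rfloor,\qquad c_k=\sqrt\epsilon\,a^{-k-1},\qquad v(r)=\int_r^te^{2\gamma u}\,\mathrm du .$$
Since $a^{-n}\le e^{2\gamma t_0}\le e^{1/(2m)}$, we have $\epsilon\le c_k^2\le3\epsilon$ and $1\le(c_l/c_k)^m\le2$ for $k\le l<n$. For $r\in[k\epsilon,(k+1)\epsilon)$, we also have
$$|a^{-k-1}-e^{\gamma r}|+|a^k-e^{-\gamma r}|\le C\epsilon.\tag{8}$$
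For $I\subset\{0,\dots,n-1\}$, put $Z_I=\sum_{l\in I}c_lZ_l$ and $v_I=\sum_{l\in I}c_l^2$. If $I\neq\emptyset$, Lemma 2 with $w_l=c_l^2/(3\epsilon)$ and (1) give
$$\mathcal W\big(Z_I,\mathcal N(0,v_IK)\big)\le C\sqrt{\epsilon|I|}\;\omega(1/|I|)\le\frac{C\omega}{\sqrt{\epsilon|I|}}.\tag{9}$$

The following lemma shows that a single free increment affects the expectation of $\varphi$ almost linearly.

**Lemma 4.** *Let $0\le i\le k<n$, $j=n-k$ and $r\in[k\epsilon,(k+1)\epsilon)$. Put $I_-=\{k-i,\dots,k-1\}$, $I_+=\{k+1,\dots,n-1\}$ and $v=v(r)+v_{I_-}$. For every $y$, as a function of $z$,*
$$\mathbb E\varphi(y+c_kz+Z_{I_-\cup I_+})=\mathrm{const}+c_k\big(\langle\nabla T_v\varphi(y),z\rangle+q(z)+\rho(z)\big),$$
*where $q$ is even and*
$$\|q(Z)\|_{L^2}\le\frac C{\sqrt{i+j}},\qquad\|\rho(Z)\|_{L^2}\le C\delta,\qquad\delta:=\frac{\omega}{\epsilon\sqrt{j(i+j)}}.$$

*Proof.* If $i+j=1$, take $q=0$ and the constant $\varphi(y)$. Then $|\rho(z)|\le2|z|$, and $\delta\ge1$ by (1).

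Otherwise, let $J$ consist of $\lfloor(j-1)/2\rfloor$ elements of $I_+$, and let $I=(I_-\cup I_+)\setminus J$. Then $|J|+1\ge j/2$ and $|I|\ge(i+j)/4$. By (9),
$$\mathbb E\varphi(\cdot+Z_I)=\bar\varphi+\tilde\varphi,\qquad\bar\varphi=T_{v_I}\varphi,\qquad\|\tilde\varphi\|_\infty\le\frac{C\omega}{\sqrt{\epsilon(i+j)}}.$$
We must expand $\mathbb E(\bar\varphi+\tilde\varphi)(y+c_kz+Z_J)$.

*The part $\tilde\varphi$.* Let $l\in J$. Comparing Gaussian densities on the range of each $P_s$, and using $1\le(c_l/c_k)^m\le2$, we see that the law of $c_lZ$ dominates one half of the law of $c_kZ$. So we may generate $c_lZ_l$ by tossing a fair coin and drawing a copy of $c_kZ$ on heads.

Condition on the coins and on the summands drawn on tails. If there are $\nu$ heads, then $\tilde\varphi(y+c_kZ+Z_J)$ is a symmetric function of $\nu+1$ i.i.d. vectors. Its centered conditional expectations given the individual vectors are orthogonal and have equal norms. Hence each has variance at most $\|\tilde\varphi\|_\infty^2/(\nu+1)$. Since $\mathbb E(\nu+1)^{-1}\le2/(|J|+1)$, Jensen's inequality gives
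$$\operatorname{Var}\mathbb E[\tilde\varphi(y+c_kZ+Z_J)\mid Z]\le4\|\tilde\varphi\|_\infty^2/j\le Cc_k^2\delta^2 .$$
This part goes into the constant and $\rho$.

*The part $\bar\varphi$.* Let $\Pi$ project onto the eigenspaces of $K$ with eigenvalue at least $\epsilon$. By the definition of $\omega$,
$$\|Z-\Pi Z\|_{L^2}\le\omega,\qquad\|K^{-1/2}\Pi\|_{\rm HS}\le\omega/\epsilon.$$
Replace $z$ by $\Pi z$ using the Lipschitz property, and apply Taylor's formula and Lemma 1. For every $y'$,
$$\Big|\frac{\bar\varphi(y'+c_kz)-\bar\varphi(y')}{c_k}-\langle\nabla\bar\varphi(y'),z\rangle-\frac{c_k}2\nabla^2\bar\varphi(y')[\Pi z,\Pi z]\Big|\le2|z-\Pi z|+\frac{c_k^2}{v_I}|z|^2|K^{-1}\Pi z|.$$
By (6), the right-hand side at $z=Z$ has $L^2$ norm at most $2\omega+C\omega/(\epsilon(i+j))$. This is at most $C\delta$, because $\epsilon(i+j)\le1$. Average over $y'=y+Z_J$ and take the quadratic term as $q$. By (6) and Lemma 1, $\|q(Z)\|_{L^2}\le Cc_k/\sqrt{v_I}\le C/\sqrt{i+j}$.

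*The slope.* It remains to replace $\mathbb E\nabla\bar\varphi(y+Z_J)$ by $\nabla T_v\varphi(y)$. A change $u$ in the slope adds at most $|K^{1/2}u|$ to $\|\rho(Z)\|_{L^2}$.

The map $K^{1/2}\nabla\bar\varphi$ is $v_I^{-1/2}$-Lipschitz, and either $J=\emptyset$ or $|J|\ge j/4$. So by (9), replacing $Z_J$ by a Gaussian costs $C\delta$. This gives the slope $\nabla T_{v_I+v_J}\varphi(y)$. Both $v$ and $v_I+v_J$ are at least $\epsilon(i+j)/2$, and by (8) they differ by at most $C\epsilon$. By Lemma 1, the last replacement costs $C/(i+j)\le C\delta$. ∎

**Lemma 5.** *Let both processes start from $x$, and put $\mathcal R=\omega+\kappa\sqrt\epsilon+\epsilon|x|$. For $1\le n\le t_0/\epsilon$,*
$$\mathcal W\big(\widehat X_n,X(\epsilon n)\big)\le C\big(\sqrt{\epsilon n}\,\omega(1/n)+\mathcal R\big).$$

*Proof.* Remove the shrinkage by setting $Y_k=a^{-k}\widehat X_k$ and $Y(r)=e^{\gamma r}X(r)$. Then $Y_{k+1}=Y_k+c_kP_{s_k}(\zeta_k-h_k)$. Up to time $t_0$, both processes have first moments at most $|x|+C$. Define
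$$\Delta(t)=\mathcal W\big(Y_{\lfloor t/\epsilon\rfloor},Y(t)\big),\qquad\Delta_*=\sup_{0<t\le t_0}\sqrt t\,\Delta(t)<\infty .$$
Fix $t$, $n=\lfloor t/\epsilon\rfloor$ and $\varphi$ as above.

*Step 1: the diffusion.* Itô's formula for $T_{v(r)}\varphi(Y(r))$ gives
$$\mathbb E\varphi(Y(t))=T_{v(0)}\varphi(x)-\int_0^t\mathbb E\psi_r(Y(r))\,\mathrm dr,\qquad\psi_r(y)=e^{\gamma r}\big\langle b(e^{-\gamma r}y),K\nabla T_{v(r)}\varphi(y)\big\rangle.\tag{10}$$
We have $|\psi_r|\le2B$. By Lemma 1, the Lipschitz constant of $\psi_r$ is at most $(M+2B)/\sqrt{t-r}$.

*Step 2: the chain.* Let $u_k(y)=\mathbb E\varphi(y+Z_{\{k,\dots,n-1\}})$, so that $u_n=\varphi$. Condition on the past and on $h=h_k$, and write $y=Y_k$. The Gaussian change of measure shows that the conditional mean of $u_{k+1}(Y_{k+1})$ is $\mathbb E[u_{k+1}(y+c_kZ)\ell]$, where
$$\ell=e^{\langle h,\zeta'-\zeta\rangle-|h|^2}=1+\langle h,\zeta'-\zeta\rangle+\ell_2 .$$
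Here $\mathbb E\ell_2=0$ and $\mathbb E\ell_2^2=e^{2|h|^2}-1-2|h|^2\le C\epsilon^2$, since $|h|\le B\sqrt\epsilon\le1$. The first two terms of $\ell$ contribute $u_k(y)-c_k\langle h,D_k(y)\rangle$, where
$$D_k(y)=c_k^{-1}\,\mathbb E\big[(\zeta-\zeta')\,u_{k+1}(y+c_kZ)\big].$$

To handle $\ell_2$, let $K_h=\mathbb E[P_s\ell]$. Then $\mathbb E[Z\ell]=-K_hh$, so (5) gives $\mathbb E[Z\ell_2]=(K-K_h)h$. Moreover,
$$K_h-K=\mathbb E[P_s\langle h,\zeta'\rangle]+\mathbb E[P_s\ell_2]$$
has operator norm at most $\kappa|h|+C\epsilon$. Lemma 4 with $i=0$ and $j=n-k$ now yields
$$\big|\mathbb E[u_{k+1}(y+c_kZ)\ell_2]\big|\le C\epsilon\Big(\kappa\sqrt\epsilon+\epsilon+\sqrt{\frac\epsilon j}+\frac{\omega}{j\sqrt\epsilon}\Big)\le C\epsilon\Big(\kappa\sqrt\epsilon+\frac\omega{\sqrt{\epsilon j}}\Big).$$
These errors sum to $O(\mathcal R)$. Since the gradient estimates are unbiased, summing over $k$ gives
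$$\mathbb E\varphi(Y_n)=u_0(x)-\epsilon\sum_{k<n}a^{-k-1}\mathbb E\big\langle b(a^kY_k),D_k(Y_k)\big\rangle+O(\mathcal R).\tag{11}$$

*Step 3: comparing the integrands.* Fix $k<n$ and $r\in[k\epsilon,(k+1)\epsilon)$. Put $\theta=t-r\le2\epsilon j$ and $\mathcal E=D_k-K\nabla T_{v(r)}\varphi$. For $0\le i\le k$, Lemma 4 and (5) give
$$\mathbb ED_k(y+Z_{I_-})=K\nabla T_v\varphi(y)+\mathbb E\big[(\zeta-\zeta')(q+\rho)(Z)\big].$$
Since $q$ is even, $\mathbb E[\zeta q(Z)]=0$. So the last term has norm at most $C\kappa/\sqrt j+C\delta$.

For $i\ge1$, Lemma 1 and (9) show that $K\nabla T_v\varphi(y)$ is within $C\omega/\sqrt{\theta\epsilon i}$ of $\mathbb EK\nabla T_{v(r)}\varphi(y+Z_{I_-})$. For $i=0$ the two are equal. Therefore
$$\|\mathcal E\|_\infty\le C\Big(\frac\omega\theta+\kappa\sqrt{\frac\epsilon\theta}\Big),\qquad\sup_y|\mathbb E\mathcal E(y+Z_{I_-})|\le C\Big(\frac\omega{\sqrt{\theta\epsilon(i+1)}}+\kappa\sqrt{\frac\epsilon\theta}\Big).\tag{12}$$

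The first bound is not integrable in $\theta$, so we also use the noise of the preceding $i$ steps. Shifting $(\zeta,\zeta')$ by $(-h,h)$ costs relative entropy $|h|^2\le B^2\epsilon$. By convexity, the chain rule and Pinsker's inequality, the law of $Y_k$ given the past at step $k-i$ is within total variation $B\sqrt{\epsilon i}$ of the law of $Y_{k-i}+Z_{I_-}$.

After this replacement, freezing $b$ at $a^kY_{k-i}$ costs at most $M\,\mathbb E|Z_{I_-}|\,\|\mathcal E\|_\infty$. Hence
$$\big|\mathbb E\langle b(a^kY_k),\mathcal E(Y_k)\rangle\big|\le B\sup_y|\mathbb E\mathcal E(y+Z_{I_-})|+C\sqrt{\epsilon i}\,\|\mathcal E\|_\infty .$$
Choose $i=\min\{k,\lfloor\sqrt\theta/\epsilon\rfloor\}$. Then $\epsilon i\le\sqrt\theta$ and $\epsilon(i+1)\ge\min\{r,\sqrt\theta\}$. By (12), the right-hand side is at most
$$C\Big(\frac\omega{\sqrt{r(t-r)}}+\frac\omega{(t-r)^{3/4}}+\frac{\kappa\sqrt\epsilon}{\sqrt{t-r}}\Big),$$
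whose integral over $(0,t)$ is $O(\mathcal R)$.

By (8), $|a^{-k-1}b(a^ky)-e^{\gamma r}b(e^{-\gamma r}y)|\le C\epsilon(1+|y|)$. The interval $[n\epsilon,t]$ contributes at most $2B\epsilon$ to an integral of $\psi_r$. So (11) becomes
$$\mathbb E\varphi(Y_n)=u_0(x)-\int_0^t\mathbb E\psi_r(Y_{\lfloor r/\epsilon\rfloor})\,\mathrm dr+O(\mathcal R).\tag{13}$$

*Step 4: closing the estimate.* Subtract (10) from (13). Bound $u_0(x)-T_{v(0)}\varphi(x)$ using (9) and $|v(0)-\sum_{l<n}c_l^2|\le C\epsilon$. Taking the supremum over $\varphi$ gives
$$\Delta(t)\le C\Big(\sqrt{\epsilon n}\,\omega(1/n)+\frac\epsilon{\sqrt t}+\mathcal R\Big)+\int_0^t\frac{(M+2B)\Delta_*}{\sqrt{r(t-r)}}\,\mathrm dr,\tag{14}$$
where the first term is absent if $n=0$.

The first two terms are $O(\omega/\sqrt t)$, and the integral equals $\pi(M+2B)\Delta_*$. Multiplying by $\sqrt t$ and using the choice of $t_0$, we get $\Delta_*\le C\mathcal R+\Delta_*/2$. So the integral in (14) is $O(\mathcal R)$.

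At $t=\epsilon n$, we have $\epsilon/\sqrt t\le\sqrt{\epsilon n}\,\omega(1/n)$ by (1). Returning from $Y$ to $X$ costs at most $|a^n-e^{-\gamma t}|\,\mathbb E|Y(t)|=O(\mathcal R)$. ∎

We now prove (2). Let $n_0=\lfloor t_0/\epsilon\rfloor$. For $\tau\le n_0$, apply Lemma 5 with $x=0$. Otherwise, choose $0=\tau_0<\dots<\tau_q=\tau$ with all gaps between $n_0/3$ and $n_0$. Each window then lasts at least $t_0/6$ in continuous time. We have
$$\mathbb E\varphi(\widehat X_\tau)-\mathcal P_{\epsilon\tau}\varphi(0)=\sum_{l=1}^q\mathbb E\Big[\mathcal P_{\epsilon(\tau-\tau_l)}\varphi(\widehat X_{\tau_l})-\mathcal P_{\epsilon(\tau-\tau_{l-1})}\varphi(\widehat X_{\tau_{l-1}})\Big].$$
Apply Lemma 5 conditionally on the past at step $\tau_{l-1}$, and use Lemma 3, (1) and (7). The $l$-th term is at most $C\Lambda e^{-\mu(q-l)t_0/6}(\omega+\kappa\sqrt\epsilon)$. The sum is thus at most $C\Lambda^2(\omega+\kappa\sqrt\epsilon)$. Since $\Lambda^2\le4e^{8\beta G^2/\gamma}$, this proves (2) with the stated constant.

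For (3), put $\bar t=\min\{\epsilon\tau,1\}$ and $\bar\omega=(\omega+\kappa\sqrt\epsilon)/\bar t\ge\epsilon$. Let $D=|\widehat X_\tau-X(\epsilon\tau)|/\sqrt{\bar t}$ under an optimal coupling for $\mathcal W$. By (1) and (2), $\mathbb ED\le C\Lambda^2\bar\omega$. Hölder's inequality with $p=\log(1/\epsilon)$ and (7) give
$$\mathbb ED^2\le(\mathbb ED)^{1-1/p}(\mathbb ED^{p+1})^{1/p}\le C\Lambda^2\bar\omega\,p^{3/2}.$$
Multiplying by $\bar t$ gives (3). ∎

### 5.3 Proof of Theorem 2

Here $X=F/\sqrt N$ and $a=1-\epsilon$. Let $e_0$ be the normalized constant vector, and let $e_s$ be the normalized column of feature $s$. These vectors are orthonormal, and $P_s=e_0e_0^\top+e_se_s^\top$.

An ensemble makes the same prediction on both copies of a feature vector, so their gradients cancel. Hence $P_sb=0$ on $V_{\mathcal B}$ for all $s$, and the diffusion is an Ornstein–Uhlenbeck process.

**(a)** The claims about $K$ and $\kappa$ are immediate. Fix $s$ and write $p=p_s$. The coordinate $\langle e_s,\widehat X_\tau\rangle$ is distributed as $\sigma\xi$, where $\xi$ is an independent standard Gaussian and
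$$\sigma^2=\epsilon\sum_{k<\tau}a^{2k}\chi_k,\qquad\chi_k\ \text{i.i.d. Bernoulli}(p).$$
The coordinate $\langle e_s,X(\epsilon\tau)\rangle$ is a centered Gaussian with variance $p(1-e^{-2\epsilon\tau})/2\ge p/4$. Let $\delta_s$ be the 1-Wasserstein distance between these two laws.

If $p\le\epsilon/16$, then $\mathbb E\sigma\le\sqrt\epsilon\sum_ka^kp\le p/\sqrt\epsilon\le\sqrt p/4$. Comparing absolute first moments gives $\delta_s\ge c\sqrt p$.

If $p>\epsilon/16$, let $\phi(u)=\mathbb E\cos(u\sigma\xi)=\mathbb Ee^{-u^2\sigma^2/2}$. The expression $\phi(\sqrt2u)-\phi(u)^2$ vanishes for a centered Gaussian law. So, at $u=\sqrt{2/p}$,
$$\operatorname{Var}e^{-\sigma^2/p}=\phi(\sqrt2u)-\phi(u)^2\le4u\,\delta_s .$$
The variance is at least the sum of the variances of the conditional expectations given each $\chi_k$. We have $\mathbb Ee^{-\sigma^2/p}\ge e^{-1}$ by Jensen's inequality, and $a^{2k}\ge1/16$ for $k<1/\epsilon$. Thus
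$$\operatorname{Var}e^{-\sigma^2/p}\ge e^{-2}\sum_{k<1/\epsilon}p(1-p)\big(1-e^{-\epsilon/(16p)}\big)^2\ge c\,\epsilon/p,$$
which gives $\delta_s\ge c\epsilon/\sqrt p$.

Applying Jensen's inequality to any coupling, we conclude that
$$\mathcal W\big(\widehat X_\tau,X(\epsilon\tau)\big)^2\ge\sum_s\delta_s^2\ge c^2\sum_s\min\{p_s,\epsilon^2/p_s\}.$$
The last sum equals $\omega(\epsilon)^2-\epsilon^2$ and is at least $\epsilon^2$. So it is at least $\omega(\epsilon)^2/2$.

**(b)** Select stump 1 if $\sum_iy_ig_i<0$, and stump 2 otherwise. This rule satisfies our assumptions. Given the past, stump 1 is chosen at step $k$ with probability
$$\pi_k=\Phi\Big(\frac{\sqrt\epsilon}N\sum_i\cosh^{-2}\widehat F_{k,i}\Big),$$
where $\Phi$ is the standard normal distribution function. So $\pi_k\ge1/2$. Since $|\widehat F_{k,i}|\le\sqrt3|\widehat X_k|$, we have $\pi_k\ge1/2+c\sqrt\epsilon$ on the event $|\widehat X_k|\le2$. This event has probability at least $1/2$, because $\mathbb E|\widehat X_k|^2\le2$.

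Let $z_k=\langle e_1,\widehat X_k\rangle$ and $f(z)=\sqrt{1+z^2}$. Let $u_k(z)$ be the mean of $f(z_\tau)$ given $z_k=z$ for the chain that selects stumps by a fair coin. Then $u_k(z)=\mathbb Ef(a^{\tau-k}z+\eta_k)$ for a random variable $\eta_k$ with $\mathbb E\eta_k^2\le1$. Hence $u_k$ is convex, and $u_k''\ge c$ on $[-3,3]$ when $\tau-k\le1/\epsilon$. Telescoping gives
$$\mathbb Ef(z_\tau)-u_0(0)=\sum_{k<\tau}\mathbb E\Big[\big(\pi_k-\tfrac12\big)\big(\mathbb E_\xi u_{k+1}(az_k+\sqrt\epsilon\xi)-u_{k+1}(az_k)\big)\Big].$$
All terms are non-negative, and each of the last $\lceil1/\epsilon\rceil$ is at least $c\epsilon^{3/2}$. So the sum is at least $c\sqrt\epsilon$.

The fair-coin chain has the same limiting diffusion and has $\kappa=0$. By Theorem 1, $u_0(0)$ is within $O(\epsilon)$ of $\mathbb Ef(\langle e_1,X(\epsilon\tau)\rangle)$. Since $f$ is 1-Lipschitz, the claim follows. ∎

### 5.4 Proof of Theorem 3

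Let $U(x)=\frac\beta2\mathcal L_N(F)$ for $F=\sqrt{2N/\beta}\,x$, so that $\nabla U=b$. On $V_{\mathcal B}$, the diffusion (4) has the invariant law $\pi\propto e^{-2U}\pi_0$, where $\pi_0=\mathcal N(0,K/(2\gamma))$.

Lemma 3 gives $\mathcal W(X(t),\pi)\le C\Lambda e^{-\mu t}\,\mathbb E_\pi|x|$. Letting $t\to\infty$ and using (7) shows that $\mathbb E_\pi|x|\le C$. The loss $\mathcal L_N$ is $G$-Lipschitz for $\|\cdot\|_N$. Together with Theorem 1, this bounds $|\mathbb E\mathcal L_N(\widehat F_\tau)-\mathbb E_\pi\mathcal L_N|$ by the last term of the theorem.

The law $\pi$ minimizes $2\mathbb E_\nu U+\mathrm{KL}(\nu\|\pi_0)$ over all laws $\nu$. For $x\in V_{\mathcal B}$, take $\nu=\mathcal N(x,Q)$ with $Q=\frac12(\gamma K^{-1}+M\,\mathrm{Id})^{-1}$ on $V_{\mathcal B}$. Since $U$ is $M$-smooth,
$$2\mathbb E_\pi U\le2U(x)+M\operatorname{tr}Q+\gamma\langle x,K^{-1}x\rangle+\gamma\operatorname{tr}(K^{-1}Q)-\frac d2+\frac12\sum_j\log\Big(1+\frac{M\lambda_j}\gamma\Big).$$
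The two trace terms add up to $d/2$. Dividing by $\beta$ and minimizing over $x$ completes the proof. ∎

## 6 Conclusion & Future Work

We have found the worst-case 1-Wasserstein error of the diffusion approximation of SGLB, uniformly over all times $\epsilon\tau\ge1$. It is governed by the spectrum of the average tree projector and by the symmetry of tree selection.

Several questions remain. The constant in Theorem 1 is exponential in $\beta G^2/\gamma$, and we have not optimized it. Our $\mathcal W_2$ bound comes from interpolation, and we do not know whether (2) holds for $\mathcal W_2$ itself. The bounds compare laws at a given time and do not couple whole paths. Finally, they concern predictions on the training set, so the generalization gap needs a separate analysis.

## A Proof of Lemma 2

Write $w\,\omega(1/w)^2=D_0+D$, where
$$D_0=\sum_{w\lambda_j<1}w\lambda_j,\qquad D=\sum_{w\lambda_j\ge1}\frac1{w\lambda_j}.$$
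Let $\Pi$ project onto the eigenspaces with $w\lambda_j\ge1$. Applying $\Pi$ to both vectors changes their distance by at most $2\sqrt{D_0}$. From now on, all matrices act on the range of $\Pi$.

Put $A_k=\Pi P_{s_k}\Pi$, where $s_k$ is the learner of $Z_k$. Then $0\preceq A_k\preceq\mathrm{Id}$, $\operatorname{tr}A_k\le m$ and $\mathbb EA_k=K$. Given the learners, the projected sum is Gaussian with covariance $\Sigma=\sum_kw_kA_k$. The mean covariance $\bar\Sigma=wK$ satisfies $\operatorname{tr}\bar\Sigma^{-1}=D$. With $\varsigma=2\sqrt m$, define
$$R=(\Sigma+\varsigma\,\mathrm{Id})^{-1},\qquad R_k=(\Sigma-w_kA_k+\varsigma\,\mathrm{Id})^{-1}.$$

**Resolvent bounds.** Let $Q=(w_kA_k)^{1/2}$. Then $R_kQ=RQ(\mathrm{Id}+QR_kQ)$ and $QR_kQ\preceq\frac12\mathrm{Id}$. Hence $R_kA_kR_k\preceq\frac94RA_kR$. Since $A_k$ is independent of $R_k$,
$$\sum_kw_k\mathbb E[R_kKR_k]\preceq\tfrac94\mathbb E[R\Sigma R]\preceq\tfrac94\mathbb ER .$$
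For any vector $e$, the relation $R\preceq R_k$ and Cauchy–Schwarz give
$$\langle e,\mathbb ERe\rangle^2\le\langle e,K^{-1}e\rangle\,\langle e,\mathbb E[R_kKR_k]e\rangle .$$
Multiply by $w_k$, sum over $k$, and combine with the previous display. This yields
$$\mathbb ER\preceq\tfrac94\bar\Sigma^{-1},\qquad\sum_kw_k\mathbb E[R_kKR_k]\preceq6\bar\Sigma^{-1}.\tag{15}$$

**Regularization.** Let $Y=(\Sigma+\varsigma\,\mathrm{Id})^{1/2}\xi$, and let $Y'\sim\mathcal N(0,\bar\Sigma+\varsigma\,\mathrm{Id})$ be independent of everything else. Since $(\sqrt{x+\varsigma}-\sqrt x)^2\le\varsigma^2/(x+\varsigma)$, (15) gives
$$\mathbb E|Y-\Sigma^{1/2}\xi|^2\le\varsigma^2\,\mathbb E\operatorname{tr}R\le9mD.$$
In the same way, $\mathcal W(Y',\mathcal N(0,\bar\Sigma))\le2\sqrt{mD}$.

**Interpolation.** For a test function $\varphi$, Gaussian interpolation conditionally on $\Sigma$ gives
$$\mathbb E\varphi(Y)-\mathbb E\varphi(Y')=\frac12\int_0^1\mathbb E\operatorname{tr}\big[(\Sigma-\bar\Sigma)H_\theta(Y)\big]\mathrm d\theta,\qquad H_\theta(y)=\mathbb E\nabla^2\varphi\big(\sqrt\theta y+\sqrt{1-\theta}Y'\big).$$
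As in Lemma 1, $\|\bar\Sigma^{1/2}H_\theta\|_{\rm HS}\le(1-\theta)^{-1/2}$. Put $\Xi(A)=(A-K)\bar\Sigma^{-1/2}$. Conditioning on $Y$ and using Jensen's inequality, we obtain
$$\mathcal W(Y,Y')\le\sum_kw_k\delta_k,\qquad\delta_k=\mathbb E\big\|\mathbb E[\Xi(A_k)\mid Y,R_k]\big\|_{\rm HS}.$$

**Information about one learner.** Fix $R_k$. Let $\ell_A$ be the density of $\mathcal N(0,R_k^{-1}+w_kA)$ with respect to $\nu=\mathcal N(0,R_k^{-1})$, and put $\tilde A=w_kR_k^{1/2}AR_k^{1/2}$. Let $A,A'$ be independent copies of $A_k$. A Gaussian integral gives
$$\int\ell_A\ell_{A'}\,\mathrm d\nu=\det(\mathrm{Id}-\tilde A\tilde A')^{-1/2}.$$
The eigenvalues of $\tilde A\tilde A'$ are non-negative, and their sum $x$ is at most $m/\varsigma^2=1/4$. Hence
$$0\le\int\ell_A\ell_{A'}\,\mathrm d\nu-1\le(1-x)^{-1/2}-1\le x\le\operatorname{tr}(AR_kA'R_k).$$

By Bayes' formula, the mean of $\|\mathbb E[\Xi(A_k)\mid Y,R_k]\|_{\rm HS}$ given $R_k$ equals $\int\|\mathbb E_A[\Xi(A)\ell_A]\|_{\rm HS}\,\mathrm d\nu$. By Cauchy–Schwarz and $\mathbb E\,\Xi(A)=0$, its square is at most
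$$\mathbb E_{A,A'}\Big[\langle\Xi(A),\Xi(A')\rangle_{\rm HS}\Big(\int\ell_A\ell_{A'}\,\mathrm d\nu-1\Big)\Big]\le\mathbb E_A\big[\|\Xi(A)\|_{\rm HS}^2\operatorname{tr}(AR_kKR_k)\big].$$
Here we used $2\langle\Xi,\Xi'\rangle\le\|\Xi\|^2+\|\Xi'\|^2$ and symmetry.

Let $t_A=\operatorname{tr}(A\bar\Sigma^{-1})$. Then $\|\Xi(A)\|_{\rm HS}^2\le2t_A+2\mathbb Et_A$. Also $t_A^2\le m\operatorname{tr}(A\bar\Sigma^{-2})$ by Cauchy–Schwarz, so $\mathbb Et_A^2\le mD/w$. Using (15),
$$\mathcal W(Y,Y')^2\le w\sum_kw_k\delta_k^2\le6w\,\mathbb E\big[\|\Xi(A)\|_{\rm HS}^2\,t_A\big]\le24w\,\mathbb Et_A^2\le24mD .$$
The total distance is at most $2\sqrt{D_0}+(3+2+5)\sqrt{mD}\le11\sqrt{m(D_0+D)}$. ∎

## B Proof of Lemma 3

By mollification, which preserves $B$ and $M$, we may assume that $b$ and $\varphi$ are smooth with bounded derivatives.

First take the starting points $x$ and $x+K^{1/2}z$. Both solutions have the form $e^{-\gamma t}x+K^{1/2}\xi(t)$, where $\xi(0)$ is $0$ or $z$ and
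$$\mathrm d\xi=-\gamma\xi\,\mathrm dt-K^{1/2}b\big(e^{-\gamma t}x+K^{1/2}\xi\big)\mathrm dt+\mathrm dW .$$
Couple the two copies of $\xi$ by reflection until they meet, and keep them equal afterwards. Before they meet, their distance satisfies $\mathrm d\varrho\le(2B-\gamma\varrho)\mathrm dt+2\,\mathrm dw$, where $w$ is a scalar Wiener process.

Define $f$ by $f(0)=0$ and $f'(\varrho)=1+e^{8B^2/\gamma-2B\varrho}$. Then $\varrho\le f(\varrho)\le\Lambda\varrho$, and
$$2f''+(2B-\gamma\varrho)f'\le2B\,\mathbf 1_{\{\varrho>4B/\gamma\}}-\gamma\varrho\le-\gamma\varrho/2\le-\mu f .$$
Itô's formula gives $\mathbb E\varrho(t)\le\Lambda e^{-\mu t}|z|$. Since $K\preceq\mathrm{Id}$, it follows that
$$|K^{1/2}\nabla\mathcal P_t\varphi|\le\Lambda e^{-\mu t}.\tag{16}$$

Now let $X'$ solve (4) from $x+z$, where $z$ is arbitrary. The process $\tilde X(r)=X'(r)-e^{-\gamma r}z$ starts from $x$. It solves (4) with the additional drift $-K\big(b(\tilde X+e^{-\gamma r}z)-b(\tilde X)\big)$. Apply Itô's formula to $\mathcal P_{t-r}\varphi(\tilde X(r))$ and use (16):
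$$|\mathcal P_t\varphi(x+z)-\mathcal P_t\varphi(x)|\le e^{-\gamma t}|z|+\int_0^t\Lambda e^{-\mu(t-r)}Me^{-\gamma r}|z|\,\mathrm dr\le\Big(1+\frac{2\Lambda M}\gamma\Big)e^{-\mu t}|z| .$$
The last step uses $\mu\le\gamma/2$. ∎
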